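# How Small Can the Rank Cutoff Be? Smoothness and Size in Robust Minimum Distance Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

The identification-robust minimum distance test of Alegre and Escanciano (2023) subtracts one degree of freedom for each squared singular value of the nuisance Jacobian above $n^{-b}$. This paper asks on how large a set of nuisance values such a rule can over-reject, when the model may drift with $n$ and has $k\ge2$ bounded derivatives. We assume nonsingular equilibria and a uniformly asymptotically normal reduced form with nonsingular variance. No identification or rank condition is imposed. When the weights and the rank are updated at every candidate nuisance value, and $b<1-1/k$, we find the exact polynomial rate at which the worst-case volume of this set vanishes. For $b>1-1/k$ the set can be the whole parameter space. We also give a data-driven cutoff that controls asymptotic size uniformly. Without knowledge of $k$, it recovers the classical test under identification of strength $n^{-b/2}$, for every $b<1-1/k$, outside a set of nearly minimal volume.

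**Keywords:** Minimum distance; Weak identification; Rank estimation; Glaeser inequality.

*JEL classification:* C12, C13.

## 1 Introduction

In minimum distance inference, each well identified nuisance parameter removes one degree of freedom from the critical value. Alegre and Escanciano (2023), henceforth AE, estimate the number of such parameters by counting the squared singular values of a Jacobian that exceed $n^{-b}$. They take $b=0.99$ on Monte Carlo grounds, where earlier work used $b=1/3$. In a fixed regular model, every $b\in(0,1)$ gives the same limit. The choice matters when identification is weak, and there it should be judged by how often it misleads. We therefore ask on how large a set of nuisance values the test can fail.

A reduced-form parameter $\theta\in\mathbb R^m$ is estimated by $\hat\theta$, with estimated asymptotic variance $\hat\Sigma$. Under $H_0:\beta=\beta_0$,
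$$\theta=g(\theta,\alpha)\quad\text{for some }\alpha\in\mathcal A=[-1,1]^q,\qquad 1\le q<m,$$
where $\beta_0$ is suppressed. To represent weak identification, $g$ may depend on $n$. Write $G=\nabla_\alpha g$ and $E=I_m-\nabla_\theta g$, and define
$$Q(\alpha)=n\big(\hat\theta-g(\hat\theta,\alpha)\big)'\big[E(\hat\theta,\alpha)\hat\Sigma E(\hat\theta,\alpha)'\big]^{-1}\big(\hat\theta-g(\hat\theta,\alpha)\big),$$
with $Q=\infty$ if the inverse does not exist. Let $\hat r_b(\alpha)$ count the singular values of $G(\hat\theta,\alpha)$ that are at least $n^{-b/2}$. Fix $\tau\in(0,1)$, and let $c_j$ be the $1-\tau$ quantile of $\chi^2_j$. We study the test
$$\phi_b=1\{Q(\alpha)>c_{m-\hat r_b(\alpha)}\ \text{ for all }\alpha\in\mathcal A\}.\tag{1}$$
The *classical test* is (1) with $q$ in place of $\hat r_b$.

AE evaluate the weights and the rank at an estimate of $\alpha$, whereas (1) evaluates them at every candidate. The change is needed: with the rank taken at the minimizer, the test can fail on a fixed fraction of $\mathcal A$ for every $b$.

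Call $\alpha$ a failure point if the null rejection probability there exceeds $\tau$ by a fixed small margin. Suppose that $g$ has $k\ge 2$ bounded derivatives, that $E$ and the variance have bounded inverses at the truth, and that $\hat\theta$ is uniformly asymptotically normal. Our main result is that, for $b<1-1/k$, the worst-case volume of the failure points has exact order $n^{-\gamma}$, where
$$\gamma=\begin{cases}\dfrac{1-b}{2}&\text{if }b\le 1/2,\\[2mm] \dfrac{k-1-kb}{2(k-2)}&\text{if }b>1/2.\end{cases}\tag{2}$$
The exponent does not depend on $m$, $q$ or the degree of identification. There are three regimes.

- For $b<1/2$, failures occur only next to the boundary of $\mathcal A$.
- For $1/2<b<1-1/k$, they can occur in the interior, but their volume vanishes.
- For $b>1-1/k$, every point can be a failure point.

The lower bounds also apply to AE's original test. With $b=0.99$, a bound on 99 derivatives does not prevent failure everywhere, and $\gamma<0.005$ for every $k>100$.

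The upper bound has a constructive use. Arguments that linearize a general nonlinear model need singular values larger than $n^{-1/4}$. Our result shows that, at most parameter values, much weaker directions can be counted. We give a data-driven cutoff that counts them where it is safe to do so, and that controls asymptotic size at all points.

Section 2 reviews related work and Section 3 gives examples. Section 4 states the results, Section 5 describes the implementation, and Section 6 concludes. Proofs are in Appendix A.

## 2 Literature Review

AE build on Shapiro (1986), who obtains chi-squared limits in overparameterized models of locally constant rank. Spectral cutoffs appear in Lütkepohl and Burda (1997) and Dufour and Valéry (2016). We allow singular values of any order, including that of the cutoff, so no rank needs to be estimated consistently.

The rate $n^{-1/4}$ is familiar from the work of Antoine and Renault (2009, 2012) on nearly weak identification. Our case $b<1/2$ rests on the same linearization. The threshold $1-1/k$ and the exponent (2) for $b>1/2$ are, to our knowledge, new.

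The closest inference methods are the following. Andrews and Mikusheva (2016) bound the minimum distance statistic using the maximal curvature of the null manifold, or of a submanifold, with a full-rank Jacobian. The principle that a nearly flat part of the null set justifies a smaller critical value is theirs. Forneron (2024) chooses degrees of freedom by thresholding a quasi-Jacobian fitted over an estimated identified set. Andrews (2017) gives subvector tests that are efficient under strong identification, and Bei and Navjeevan (2026) give minimum distance inference near a point of first-order degeneracy. Uniformly valid tests are thus available. Our contribution is to determine, from smoothness alone, how weak a direction can be and still be counted, and on how much of the parameter space. The selection rule in Section 4 follows the idea of Lepski (1991).

The main analytical tool is a weak-type inequality for the minors of a smooth matrix function. It is a matrix counterpart of the higher order Glaeser estimates of Ghisi and Gobbino (2013), which yield the same exponent for scalar functions. Combining Taylor approximation with semialgebraic geometry is the method of Yomdin (1983).

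## 3 Examples

### 3.1 Entry games

In AE's entry game, $\theta$ collects the entry probabilities of two firms in three states, and $g$ is a probit best response. The Jacobian loses rank when the first firm's probabilities are equal across states. If the states approach each other as $n$ grows, along a common equilibrium branch, the smallest singular value vanishes. The derivatives of $g$ stay bounded on compact sets, so our results apply at equilibria where $E^{-1}$ is bounded.

### 3.2 A wave and a coil

The remaining examples are *Gaussian designs*: $g$ does not depend on $\theta$, $\hat\theta\sim N(g(\alpha),I_m/n)$, $\hat\Sigma=I_m$, and every $\alpha\in\mathcal A$ is allowed. Put $\sigma=n^{-b/2}$, and let $m=2$ and $q=1$.

For $1/2<b<1-1/k$ and a small constant $\eta>0$, consider the wave
$$f(t)=\big(\eta^{-1}L^k\cos(t/L),\ \sigma t\big),\qquad L=(\sigma^2\sqrt n)^{1/(k-2)}.\tag{3}$$
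The parameter is globally identified and is always counted. Near a crest, however, the model resembles a half-line at the scale of the sampling error. A 5% test then rejects with probability close to 9.8%.

For $b>1-1/k$, consider the coil
$$f(t)=\sigma L\big(\cos(t/L),\ \sin(t/L)\big),\qquad L=\sigma^{1/(k-1)}.\tag{4}$$
The parameter is again counted, but the whole model has diameter $o(n^{-1/2})$. The rejection probability of a 5% test tends to about 14.6% at every $t$.

### 3.3 Two sheets of different dimension

Let $m=q+1$ and $h>0$. Let $s$ be a smooth function equal to 0 on $(-\infty,0]$ and to 1 on $[1/4,\infty)$. On a neighborhood of $\mathcal A$, set
$$g(\alpha)=\big(\alpha_1^2,\ s(\alpha_1)\alpha_2,\dots,s(\alpha_1)\alpha_q,\ h\alpha_1/\sqrt n\big).\tag{5}$$
The rank is 1 for $\alpha_1<0$ and $q$ for $\alpha_1>1/4$. Data generated on the first sheet are often fitted best on the second, where the critical value is smaller.

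## 4 Minimum Distance Inference

For each $n$, let $\mathcal P_n$ be a nonempty set of pairs $(P,\alpha)$. Each pair consists of a distribution of the data and a true nuisance value in $\mathcal A$. The distribution has reduced form $\theta_P$ and asymptotic variance $\Sigma_P$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Assumption 1.** The map $g=g_n:\mathbb R^m\times\mathbb R^q\to\mathbb R^m$ is $C^k$, $k\ge2$. Its partial derivatives of orders $1,\dots,k$ are bounded by $K$.

**Assumption 2.** Every $(P,\alpha)\in\mathcal P_n$ satisfies $\theta_P=g(\theta_P,\alpha)$, $|\theta_P|\le K$ and $\|E(\theta_P,\alpha)^{-1}\|\le K$.

**Assumption 3.** The eigenvalues of $\Sigma_P$ lie in $[1/K,K]$. Along every sequence from $\mathcal P_n$, $\sqrt n\,\Sigma_P^{-1/2}(\hat\theta-\theta_P)\to_dN(0,I_m)$ and $\hat\Sigma-\Sigma_P\to_p0$.

A sequence $(g_n,\mathcal P_n)$ satisfying these assumptions for some $K$ is a *$C^k$ design*. A model defined near a compact set can be extended to the whole space by a smooth cutoff. Multiple equilibria and arbitrary equilibrium selection are allowed. Identified sets may be disconnected and the rank of $G$ may vary. Unlike AE, we do not allow a singular $\Sigma_P$.

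Define the failure set
$$\mathcal F_n(\delta)=\{\alpha:\ P(\phi_b=1)>\tau+\delta\ \text{ for some }(P,\alpha)\in\mathcal P_n\}.$$
Volumes and probabilities are outer measures where necessary.

**Theorem 4.1.** *In any $C^k$ design, for $0<b<1-1/k$ and $\delta>0$,*
$$\operatorname{vol}\mathcal F_n(\delta)=O(n^{-\gamma}).$$
*If $b<1/2$, then $\mathcal F_n(\delta)$ lies within distance $O(n^{-\gamma})$ of the boundary of $\mathcal A$.*

**Theorem 4.2.** *Given $m>q$ and $\tau$, there is a $\delta>0$ such that the following hold for every $k\ge2$.*

*(i) If $0<b<1-1/k$, some Gaussian $C^k$ design has $\liminf_n n^{\gamma}\operatorname{vol}\mathcal F_n(\delta)>0$. It satisfies $|g(a)-g(\alpha)|\ge n^{-b/2}|a-\alpha|$ for all $a,\alpha$.*

*(ii) If $1-1/k<b<1$, some Gaussian $C^k$ design has $\mathcal F_n(\delta)=\mathcal A$ for all large $n$.*

*In these designs $\hat r_b\equiv q$, and the same conclusions hold for the classical test and for AE's test.*

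**Remark 4.1.** Theorem 4.1 implies that the null rejection probability, averaged over any fixed density on $\mathcal A$, is at most $\tau+o(1)$. It also covers the classical test whenever the smallest singular value of $G$ is everywhere at least $n^{-b/2}$. Three derivatives then suffice for any power above $n^{-1/3}$, and four for any power above $n^{-3/8}$.

The next result explains the form of (1). In a Gaussian design, AE reject when $Q(\hat\alpha)>c_{m-\hat r_b(\hat\alpha)}$. Their estimate $\hat\alpha$ minimizes $Q$ up to a vanishing ridge penalty.

**Theorem 4.3.** *For every $\pi<1$ there are $h$ and $m$ such that, in the Gaussian design (5), AE's test has lower limiting rejection probability at least $\pi$. This holds for every $b\in(0,1)$ and every $\alpha$ with $\alpha_1\in[-3/4,-1/2]$.*

We now remove the failure set by letting the data choose the cutoff. For $\sigma>0$, define the ridge hat matrix and the ridge distance
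$$H_\sigma=G(G'G+\sigma^2I_q)^{-1}G',\qquad D_{\theta,\sigma}(a,\alpha)=\big(|g(\theta,a)-g(\theta,\alpha)|^2+\sigma^2|a-\alpha|^2\big)^{1/2}.$$
Say that $(\theta,\alpha)$ is *$(\sigma,M)$-stable* if $\mathcal A$ contains the ball of radius $M/(\sigma\sqrt n)$ about $\alpha$, and
$$\|H_\sigma(\theta,a)-H_\sigma(\theta,\alpha)\|\le 1/M\quad\text{whenever}\quad D_{\theta,\sigma}(a,\alpha)\le M/\sqrt n.\tag{6}$$

Fix a sequence $M_n\to\infty$ with $M_n\le\log n$. Let $\mathcal S_n$ be the set of numbers $2^{-j}$, $j=0,1,\dots$, that are at least $M_n^2/\sqrt n$. Let $\hat\sigma(\alpha)$ be the smallest $\sigma\in\mathcal S_n$ for which $(\hat\theta,\alpha)$ is $(\sigma,M_n)$-stable, or $\infty$ if there is none. Let $\hat r_*(\alpha)$ count the singular values of $G(\hat\theta,\alpha)$ that are at least $\hat\sigma(\alpha)$. The test $\phi_*$ is (1) with $\hat r_*$ in place of $\hat r_b$.

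**Theorem 4.4.** *(i) In any $C^2$ design, $\limsup_n\sup_{(P,\alpha)\in\mathcal P_n}P(\phi_*=1)\le\tau$.*

*(ii) In any $C^k$ design, and for any $0<b<1-1/k$, there are sets $\mathcal U_n$ of volume $O(M_n^4n^{-\gamma})$ with the following property. Suppose that $(P_n,\alpha_n)\in\mathcal P_n$, that $\alpha_n\notin\mathcal U_n$, and that*
$$|g(\theta_{P_n},a)-\theta_{P_n}|\ge n^{-b/2}|a-\alpha_n|\quad\text{for all }a\in\mathcal A.\tag{7}$$
*Then $\phi_*$ equals the classical test with probability tending to one, under $P_n$ and under contiguous alternatives.*

**Remark 4.2.** The test $\phi_*$ uses neither $k$ nor $b$. The volume in (ii) is optimal up to the factor $M_n^4$, which may grow arbitrarily slowly. Indeed, in the designs of Theorem 4.2(i), condition (7) holds everywhere and the classical test over-rejects on $\mathcal F_n(\delta)$. Any uniformly valid test with the property in (ii) must therefore have $\mathcal U_n\supset\mathcal F_n(\delta)$ for large $n$.

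**Remark 4.3.** Both tests recover AE's degrees of freedom under regular partial identification. Fix $g$ and $\theta_0$. Suppose that the identified set is interior and that $G(\theta_0,\cdot)$ has constant rank $r$ near it. With probability tending to one, $\{Q\le c_m\}$ lies in a small compact neighborhood of that set. There, $r$ singular values of $G(\hat\theta,\cdot)$ are bounded away from zero and the others are $O_p(n^{-1/2})$. By (A.1) below, stability holds at $\sigma\asymp n^{-1/8}$. Hence $\phi_*$, and $\phi_b$ for any $b\in(0,1)$, use $m-r$ degrees of freedom with probability tending to one.

## 5 Implementation

The test $\phi_*$ is computed as follows.

1. Compute $\hat\theta$, $\hat\Sigma$ and the minimum of $Q$ over $\mathcal A$.
2. Accept if the minimum is at most $c_{m-q}$. Reject if it exceeds $c_m$.
3. Otherwise, consider the candidates $\alpha$ with $Q(\alpha)\le c_m$. For each, check stability over $\mathcal S_n$ and compute $\hat r_*(\alpha)$.
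4. Accept if some candidate has $Q(\alpha)\le c_{m-\hat r_*(\alpha)}$. Reject otherwise.

For $\phi_b$, step 3 is a single singular value decomposition per candidate. Both tests use only $g$ and its first derivatives at $\hat\theta$, and no equilibrium has to be solved. Checking (6) requires a maximization over a neighborhood of each candidate.

## 6 Conclusion

The choice of a rank cutoff amounts to a smoothness assumption. Under Assumptions 1–3, the test (1) is valid outside a set of volume $O(n^{-\gamma})$ if $b<1-1/k$, and this rate is sharp. It can fail everywhere if $b>1-1/k$. A cutoff selected by the stability of the ridge hat matrix is uniformly valid and adapts to $k$. We have not treated the borderline $b=1-1/k$, singular reduced-form variances, or the finite-sample choice of $M_n$.

## Appendix A: Main Proofs

Write $\epsilon=n^{-1/2}$ and $\ell=\epsilon/\sigma$. Constants $C$ depend only on $m,q,k,K$ and may change between lines.

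With $X=G/\sigma$ we have $H_\sigma=I-(I+XX')^{-1}$. The singular values of $G$ that are at least $\sigma$ therefore correspond to the eigenvalues of $H_\sigma$ that are at least $1/2$. Differentiating in $X$ and using $\|(I+XX')^{-1}X\|\le1/2$ gives
$$\|H_\sigma(\theta,a)-H_\sigma(\bar\theta,\bar a)\|\le C(|\theta-\bar\theta|+|a-\bar a|)/\sigma.\tag{A.1}$$

We use two published results.

**Theorem A.1** (Kurdyka and Parusiński, 2006; semialgebraic case). *Let $\mathcal B\subset\mathbb R^{N}\times\mathbb R^{N'}$ be semialgebraic. There are finite $J$ and $\kappa$ such that every fiber $\{x:(x,y)\in\mathcal B\}$ is a union of at most $J$ sets that are $\kappa$-quasi-convex. That is, any two points $x,\bar x$ of one such set are joined within it by a path of length at most $\kappa|x-\bar x|$.*

**Theorem A.2** (Remez inequality; Brudnyi and Ganzburg, 1973). *Let $B\subset\mathbb R^q$ be a ball, and let $B'\subset B$ be measurable with at least half its volume. Every polynomial $p$ satisfies $\sup_B|p|\le C'\sup_{B'}|p|$, where $C'$ depends only on $q$ and the degree.*

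For an $m\times q$ matrix $X$, let $w(X)\in\wedge^q\mathbb R^{q+m}$ be the vector of $q\times q$ minors of $\binom{I_q}{X}$. It is a polynomial in $X$, and $|w(X)|\ge1$. For matrices $A$ and $Y$ of sizes $m\times m$ and $m\times q$,
$$w(AX+Y)=S(A,Y)\,w(X),\qquad S(A,Y)=\wedge^q\begin{pmatrix}I_q&0\\Y&A\end{pmatrix}.\tag{A.2}$$
Define
$$\nu(X,\Delta)=\Big|\tfrac{d}{dt}w(X+t\Delta)\big|_{t=0}\Big|\Big/|w(X)|,$$
which is a seminorm in $\Delta$. The matrix $S(I,Y)$ is polynomial in $Y$ and has inverse $S(I,-Y)$. So (A.2) gives a constant $C_0\ge1$ such that, for all $X$ and $\Delta$,
$$\nu(X,\Delta)\le C_0|\Delta|,\qquad \nu(X+Y,\Delta)\le C_0\,\nu(X,\Delta)\ \text{ if }|Y|\le1.\tag{A.3}$$

The following inequality requires no bound on $X$ or on its lower derivatives.

**Lemma A.3.** *Let $k\ge3$ and let $U\subset\mathbb R^q$ be a coordinate cube of side at most one. Let $X:U\to\mathbb R^{m\times q}$ be $C^{k-1}$, with $|\partial_i^{k-1}X|\le\Lambda$ for all $i$, where $\Lambda>0$. Then for every $\lambda>0$,*
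$$\operatorname{vol}\Big\{\max_i\nu(X,\partial_iX)>\lambda\Big\}\le\frac C\lambda\Big(1+(\Lambda/\lambda)^{1/(k-2)}\Big).$$

**Proof.** *Step 1: polynomials.* Let $p:\mathbb R\to\mathbb R^N$ be a polynomial of degree at most $j$. If $|\dot p(t)|>\lambda|p(t)|$, some component satisfies $|\dot p_i(t)|>\lambda|p_i(t)|$. Now $\dot p_i/p_i=\sum_z(t-z)^{-1}$, summed over the complex roots of $p_i$. So $t$ is within $j/\lambda$ of a root, and the set of such $t$ has measure at most $2Nj^2/\lambda$.

*Step 2: Lipschitz perturbations.* We claim that there is an $\eta>0$, depending only on $m,q,k$, with the following property. If $T$ is a matrix polynomial of degree at most $k-2$, and $e$ is $C^1$ on an interval with $|\dot e|\le\eta\lambda$, then
$$\operatorname{vol}\{t:\nu(T+e,\dot T+\dot e)>\lambda\}\le C/\lambda.\tag{A.4}$$

Rescale $t$ so that $\lambda=1$. Consider the sets
$$\mathcal B_{T,\eta}=\{(t,Y):\nu(T(t)+\eta Y,\dot T(t))>1/2\}.$$
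They are the fibers of one semialgebraic set, with $\eta$ and the coefficients of $T$ as parameters. Theorem A.1 gives $J$ and $\kappa$ that depend on neither. If $\eta\le1/(2C_0)$, then by (A.3) every $t$ in the set in (A.4) satisfies $(t,e(t)/\eta)\in\mathcal B_{T,\eta}$.

Suppose that two such points, at times $t$ and $t+u$ with $u>0$, lie in the same quasi-convex piece. Their distance is at most $2u$, so a path in $\mathcal B_{T,\eta}$ of length at most $2\kappa u$ joins them. Cut the path into at most $2\kappa\eta u+1$ arcs of length at most $1/\eta$.

On an arc starting at $(t_0,Y_0)$, every point $(t_1,Y_1)$ has $|\eta Y_1-\eta Y_0|\le1$. By (A.3),
$$\nu(T(t_1)+\eta Y_0,\dot T(t_1))>1/(2C_0).$$
Apply Step 1 to $p=w(T+\eta Y_0)$. The projection of the arc on the time axis has measure at most a constant $C_1$, independent of $T$, $Y_0$ and $\eta$. These projections cover $[t,t+u]$, so
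$$u\le C_1(2\kappa\eta u+1).$$
Choosing also $\eta\le1/(4\kappa C_1)$ gives $u\le2C_1$. Thus the set in (A.4) is covered by $J$ intervals of length $2C_1$, which proves the claim.

*Step 3: smooth functions.* Cut each segment of $U$ parallel to the $i$th axis into at most $1+1/L$ intervals of length at most $L=(\eta\lambda/\Lambda)^{1/(k-2)}$. On each interval write $X=T+e$, where $T$ is a Taylor polynomial of degree $k-2$. Then $|\dot e|\le\Lambda L^{k-2}=\eta\lambda$. Apply (A.4), integrate over the other coordinates, and sum over $i$. *Q.E.D.*

**Lemma A.4.** *Take a $C^k$ design and $0<b<1-1/k$. For all large $n$, all $\sigma\in[n^{-b/2}/4,\,n^{-b/2}]$ and all $M\in[1,4\log n]$, there is a set $\mathcal U$ of volume at most $CM^4n^{-\gamma}$ such that $(\theta_P,\alpha)$ is $(\sigma,M)$-stable whenever $(P,\alpha)\in\mathcal P_n$ and $\alpha\notin\mathcal U$. If $b<1/2$, one can take for $\mathcal U$ the points within $M\ell$ of the boundary of $\mathcal A$.*

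**Proof.** Put $h=M\ell$. The boundary layer of width $h$ has volume at most $Ch\le CMn^{-\gamma}$, and we always include it in $\mathcal U$. If $b<1/2$, then (A.1) bounds the left side of (6) by $CM\epsilon/\sigma^2$, which is below $1/M$ for large $n$. Assume from now on that $b\ge1/2$, so that $k\ge3$.

*Step 1: equilibrium branches.* Let $(\theta_*,\alpha_*)$ satisfy the conditions of Assumption 2. On a neighborhood of fixed size, $\|E-E(\theta_*,\alpha_*)\|\le1/(2K)$. The implicit function theorem therefore gives a $\rho\in(0,1/4]$, depending only on $m,q,k,K$, and a solution $\vartheta(a)=g(\vartheta(a),a)$ on the cube $U$ of side $4\rho$ centered at $\alpha_*$. Its derivatives of orders $1,\dots,k$ are bounded by $C$, and
$$|\theta-\vartheta(a)|\le2K|\theta-g(\theta,a)|\quad\text{for }|\theta-\theta_*|\le\rho,\ a\in U.\tag{A.5}$$

Choose a maximal $\rho$-separated set of such points $(\theta_*,\alpha_*)$. It has at most $C$ elements. By (A.5), every $(P,\alpha)\in\mathcal P_n$ has $\theta_P=\vartheta(\alpha)$ for one of the resulting branches, whose cube contains the ball of radius $\rho$ about $\alpha$. It suffices to treat one branch.

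*Step 2: the exceptional set.* Let $X=\nabla\vartheta/\sigma$, $\zeta=c/M$ and $\lambda=\zeta/h$. The small constant $c$ is fixed by Steps 3 and 4, whose constants do not depend on it. Let
$$\mathcal D=\{a\in U:\max_i\nu(X,\partial_iX)>\lambda\}.$$
Lemma A.3 with $\Lambda=C/\sigma$ gives
$$\operatorname{vol}\mathcal D\le CM^4\ell\big(1+(\ell/\sigma)^{1/(k-2)}\big)\le CM^4n^{-\gamma}.$$
Add to $\mathcal U$ the centers of all balls of radius $h$ that have more than half their volume in $\mathcal D$. By Fubini's theorem and Markov's inequality, these centers have volume at most $2\operatorname{vol}\mathcal D$.

*Step 3: the minors are nearly constant.* Let $(\vartheta(\alpha),\alpha)$ be a null point assigned to this branch, with $\alpha\notin\mathcal U$. Let $B$ be the ball of radius $h$ about $\alpha$. Since $b<1-1/k$, for large $n$ we have $h\le\min(\rho,\zeta)$ and
$$h^{k-1}/\sigma=M^{k-1}\epsilon^{k-1}/\sigma^k\le\zeta.$$
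Write $X=T+e$, where $T$ is the Taylor polynomial of degree $k-2$ at $\alpha$. On $B$ we have $|e|\le C\zeta\le1$ and $|\partial_ie|\le C\zeta/h$.

Let $p=w(T)$. On $B\setminus\mathcal D$, (A.3) yields
$$|\partial_ip|/|p|=\nu(T,\partial_iT)\le C_0\big(\nu(X,\partial_iX)+C_0|\partial_ie|\big)\le C\zeta/h.$$
By Theorem A.2, $\sup_B|\partial_ip|\le(C\zeta/h)\sup_B|p|$. Hence $\sup_B|p-p(\alpha)|\le C\zeta\sup_B|p|$. For small $c$ this implies $\sup_B|p-p(\alpha)|\le C\zeta|p(\alpha)|$. Since $w(X)=S(I,e)p$ and $e(\alpha)=0$,
$$|w(X(a))-w(X(\alpha))|\le C\zeta\,|w(X(\alpha))|\quad\text{for }a\in B.\tag{A.6}$$

*Step 4: the hat matrix.* Let $\theta=\vartheta(\alpha)$ and $D_{\theta,\sigma}(a,\alpha)\le M\epsilon$. Then $a\in B$, and $|\theta-\vartheta(a)|\le2KM\epsilon$ by (A.5). Differentiating the equilibrium condition gives $G(\vartheta(a),a)=E_a\nabla\vartheta(a)$, where $E_a=E(\vartheta(a),a)$. Therefore
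$$G(\theta,a)/\sigma=E_aX(a)+Y_a,\qquad |Y_a|+|E_a-E_\alpha|\le Ch,\qquad Y_\alpha=0.$$
The matrix $S(E_\alpha,0)$ and its inverse are bounded. By (A.2) and $h\le\zeta$, inequality (A.6) continues to hold with $G(\theta,\cdot)/\sigma$ in place of $X$, at the points $a$ under consideration.

Finally, $H_\sigma$ is the lower right block of the orthogonal projector $\Pi$ on the columns of $\binom{I}{G/\sigma}$. If $\omega$ is $w(G/\sigma)$ scaled to unit length, then $z'\Pi z=|z|^2-|z\wedge\omega|^2$. So $H_\sigma$ is a Lipschitz function of $\omega$, and
$$\|H_\sigma(\theta,a)-H_\sigma(\theta,\alpha)\|\le C\zeta\le1/M$$
for small $c$. *Q.E.D.*

**Lemma A.5.** *In a $C^2$ design, let $(P_n,\alpha_n)\in\mathcal P_n$ along a subsequence, and put $\theta_n=\theta_{P_n}$. Suppose that $(\theta_n,\alpha_n)$ is $(\sigma,M)$-stable, where $\sigma$ and $M$ are nonrandom and depend on $n$, with $M\to\infty$ and $\ell\to0$. Along a further subsequence there are an integer $r\le q$ and random points $\tilde\alpha\in\mathcal A$ such that*
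$$D_{\theta_n,\sigma}(\tilde\alpha,\alpha_n)=O_p(\epsilon),\qquad Q(\tilde\alpha)\to_d\chi^2_{m-r}.$$
*With probability tending to one, at most $r$ singular values of $G(\hat\theta,\tilde\alpha)$ are at least $\sigma$.*

**Proof.** Let $E_n=E(\theta_n,\alpha_n)$. Pass to a subsequence along which $H_\sigma(\theta_n,\alpha_n)\to H$ and $E_n\Sigma_{P_n}E_n'\to\Omega$. The matrix $\Omega$ is positive definite. Let $V$ be the range of $H$, and let $r=\dim V\le q$.

For $|z|<M$, solve
$$\dot a=\epsilon(G'G+\sigma^2I)^{-1}G'z,\qquad a(0)=\alpha_n,\qquad G=G(\theta_n,a).$$
The vector field is $C^1$ and bounded, so the solution exists on $[0,1]$. Along it,
$$|G\dot a|^2+\sigma^2|\dot a|^2=\epsilon^2z'H_\sigma z\le\epsilon^2|z|^2.$$
Thus $D_{\theta_n,\sigma}(a(t),\alpha_n)\le\epsilon|z|$, so the path stays in $\mathcal A$ and (6) applies to it. Since $\frac d{dt}g(\theta_n,a)=\epsilon H_\sigma z$,
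$$|g(\theta_n,a(1))-\theta_n-\epsilon Hz|\le o(1)\,\epsilon|z|.\tag{A.7}$$

Let $\xi=\sqrt nE_n(\hat\theta-\theta_n)\to_dN(0,\Omega)$. Let $v$ be the projection of $\xi$ on $V$ in the inner product given by $\Omega^{-1}$. Take $z=H^\dagger v=O_p(1)$, with $H^\dagger$ the Moore–Penrose inverse. Set $\tilde\alpha=a(1)$ if $|z|<M$, and $\tilde\alpha=\alpha_n$ otherwise.

The bound on the ridge distance follows, and it implies $\tilde\alpha-\alpha_n=O_p(\ell)=o_p(1)$. Expanding in $\theta$ and using (A.7),
$$\sqrt n\big(\hat\theta-g(\hat\theta,\tilde\alpha)\big)=\xi-v+o_p(1).$$
The weighting matrix converges to $\Omega^{-1}$, so $Q(\tilde\alpha)\to_d\chi^2_{m-r}$. By (6) and (A.1), $H_\sigma(\hat\theta,\tilde\alpha)\to_pH$. With probability tending to one, it therefore has at most $r$ eigenvalues that are at least $1/2$. *Q.E.D.*

**Proof of Theorem 4.1.** Let $\sigma=n^{-b/2}$. We claim that there is a fixed $M\ge1$ such that, for all large $n$, $P(\phi_b=1)\le\tau+\delta$ whenever $(P,\alpha)\in\mathcal P_n$ and $(\theta_P,\alpha)$ is $(\sigma,M)$-stable.

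If not, there is a subsequence of violations with $M\to\infty$. Lemma A.5 gives $\hat r_b(\tilde\alpha)\le r$ with probability tending to one. Hence
$$P_n(\phi_b=1)\le P_n(Q(\tilde\alpha)>c_{m-r})+o(1)\to\tau,$$
a contradiction. Lemma A.4 with this $M$ completes the proof. *Q.E.D.*

**Proof of Theorem 4.2.** Put $\sigma=n^{-b/2}$ and $d=m-q$. Let $\tau'=\Pr(\chi^2_{d+1}>c_d)>\tau$ and $\delta=(\tau'-\tau)/4$. Take
$$g(\alpha)=(f(\alpha_1),\alpha_2,\dots,\alpha_q,0,\dots,0),$$
where $f:\mathbb R\to\mathbb R^2$ satisfies $|\dot f|\ge\sigma$. Then $\hat r_b\equiv q$, so $\phi_b$ is the classical test, and AE's test rejects whenever $\phi_b$ does. Moreover,
$$\min Q\ge n\operatorname{dist}^2\big((\hat\theta_1,\hat\theta_2),f([-1,1])\big)+R,\tag{A.8}$$
where $R\sim\chi^2_{d-1}$ is independent of the first term.

Let $Z\sim N(0,I_2)$ be independent of $R$, and let $\Gamma=(-\infty,0]\times\{0\}$. Then $\operatorname{dist}^2(Z,\Gamma)+R$ is an equal mixture of $\chi^2_d$ and $\chi^2_{d+1}$. It exceeds $c_d$ with probability $\tau+2\delta$.

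*Part (i), $b\le1/2$.* Let $f(t)=(\sigma t,0)$. If $\alpha_1\in[1-\eta\ell,1]$, the scaled distance in (A.8) is at least $\operatorname{dist}(Z,\Gamma)-\eta$. For small fixed $\eta$, these points belong to $\mathcal F_n(\delta)$. Their volume has order $\ell=n^{-\gamma}$.

*Part (i), $b>1/2$.* Use the wave (3). Here $L\to0$, so its derivatives up to order $k$ are bounded. Put $N=L/\ell=n^\gamma$, and note that $L^k=\epsilon N^2$. Center the curve at a crest $f(2\pi jL)$ and multiply it by $\sqrt n$. The result is contained in
$$\Gamma_n=\big\{\big(\eta^{-1}N^2(\cos(u/N)-1),\,u\big):u\in\mathbb R\big\},$$
where $t=2\pi jL+\ell u$. A true value with $|u|\le\eta$ lies within $2\eta$ of the origin. Its scaled distance in (A.8) is at least $\operatorname{dist}(Z,\Gamma_n)-2\eta$.

As $n\to\infty$, $\operatorname{dist}(Z,\Gamma_n)$ tends to the distance from $Z$ to the parabola $\{(-u^2/(2\eta),u)\}$. This holds because the second coordinate keeps the minimizing $u$ bounded. As $\eta\to0$, that distance tends to $\operatorname{dist}(Z,\Gamma)$. Hence, for small fixed $\eta$ and large $n$, all these true values belong to $\mathcal F_n(\delta)$. The number of crests has order $1/L$, so their volume has order $\ell/L=n^{-\gamma}$.

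In both cases one coordinate of $f$ equals $\sigma t$, which gives the stated lower bound on $|g(a)-g(\alpha)|$.

*Part (ii).* Use the coil (4). Its $j$th derivative has norm $\sigma L^{1-j}\le1$ for $1\le j\le k$. Its radius is $\sigma^{k/(k-1)}=o(\epsilon)$. The right side of (A.8) therefore converges in distribution to $\chi^2_{d+1}$, uniformly in $\alpha$. The rejection probability is at least $\tau'+o(1)$ everywhere. *Q.E.D.*

**Proof of Theorem 4.3.** Let the true value have $\alpha_1=-a$, with $a\in[1/2,3/4]$. Put $Z=\sqrt n(\hat\theta-\theta_P)$. Since $Q(\hat\alpha)=O_p(1)$, we have $\hat\alpha_1=\pm a+O_p(\epsilon)$.

Near $-a$, the minimum of $Q$ is $\sum_{j=2}^mZ_j^2+o_p(1)$. Near $a$, the first $q$ coordinates can be fitted exactly, and the minimum is $(Z_m-2ha)^2+o_p(1)$. There all $q$ singular values exceed $1/2$, so the critical value is $c_1$. The lower limit of the rejection probability is thus at least
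$$\Pr\Big(\sum_{j=2}^mZ_j^2>(Z_m-2ha)^2>c_1\Big).$$
Taking first $h$ and then $m$ large makes this exceed $\pi$ for all such $a$. *Q.E.D.*

**Proof of Theorem 4.4.** We first show that stability passes to nearby points. Let $\sigma\in\mathcal S_n$ and $M\in\{M_n,4M_n\}$. Let $|\theta-\bar\theta|\le c'M_n\epsilon$, where $c'$ is a small constant. Assumption 1, (A.1) and $\sigma\ge M_n^2\epsilon$ give
$$|D_{\theta,\sigma}-D_{\bar\theta,\sigma}|\le M\epsilon/4,\qquad\|H_\sigma(\theta,\cdot)-H_\sigma(\bar\theta,\cdot)\|\le1/M.\tag{A.9}$$

*Claim.* If $(\theta,\alpha)$ is $(\sigma,M)$-stable, and $\bar\alpha$ is within $M\epsilon/4$ of $\alpha$ in either of these two distances, then $(\bar\theta,\bar\alpha)$ is $(\sigma,M/4)$-stable.

The ball condition holds because $|\bar\alpha-\alpha|\le M\ell/4$. If $D_{\bar\theta,\sigma}(a,\bar\alpha)\le M\epsilon/4$, then by (A.9) both $a$ and $\bar\alpha$ are within $M\epsilon$ of $\alpha$ in $D_{\theta,\sigma}$. Using (6) twice and (A.9) twice gives $\|H_\sigma(\bar\theta,a)-H_\sigma(\bar\theta,\bar\alpha)\|\le4/M$. This proves the claim.

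Below, $\theta_n=\theta_{P_n}$. The event $|\hat\theta-\theta_n|\le c'M_n\epsilon$ has probability tending to one.

(i) It suffices to show that every subsequence of pairs $(P_n,\alpha_n)$ has a further subsequence with upper limiting rejection probability at most $\tau$. Let $\sigma_*$ be the smallest element of $\mathcal S_n$ at which $(\theta_n,\alpha_n)$ is $(\sigma_*,M_n/4)$-stable. It is nonrandom.

If no such element exists along a subsequence, the claim gives $\hat r_*(\alpha_n)=0$ with probability tending to one. Since $Q(\alpha_n)\to_d\chi^2_m$, the bound follows.

Otherwise, take $r$ and $\tilde\alpha$ from Lemma A.5, applied at $\sigma_*$. For all $\sigma<\sigma_*$,
$$D_{\theta_n,\sigma}(\tilde\alpha,\alpha_n)\le D_{\theta_n,\sigma_*}(\tilde\alpha,\alpha_n)=O_p(\epsilon).$$
On an event of probability tending to one, the claim therefore applies to all such $\sigma\in\mathcal S_n$ at once. If $(\hat\theta,\tilde\alpha)$ were $(\sigma,M_n)$-stable for one of them, then $(\theta_n,\alpha_n)$ would be $(\sigma,M_n/4)$-stable, contrary to the choice of $\sigma_*$. So, with probability tending to one, $\hat\sigma(\tilde\alpha)\ge\sigma_*$ and $\hat r_*(\tilde\alpha)\le r$. The rejection probability is at most $P_n(Q(\tilde\alpha)>c_{m-r})+o(1)$, which tends to $\tau$.

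(ii) For large $n$, choose $\sigma\in\mathcal S_n$ with $n^{-b/2}/4<\sigma\le n^{-b/2}/2$. Let $\mathcal U_n$ be the set in Lemma A.4 with $M=4M_n$. Then $(\theta_n,\alpha_n)$ is $(\sigma,4M_n)$-stable. The point $\alpha_n$ is interior, so (7) implies that all singular values of $G(\theta_n,\alpha_n)$ are at least $2\sigma$. Thus $H_\sigma(\theta_n,\alpha_n)$ has $q$ eigenvalues that are at least $4/5$.

Uniformly over $\mathcal C=\{a\in\mathcal A:Q(a)\le c_m\}$, we have $|\hat\theta-g(\hat\theta,a)|=O_p(\epsilon)$. Hence $|\theta_n-g(\theta_n,a)|=O_p(\epsilon)$, and (7) gives $D_{\theta_n,\sigma}(a,\alpha_n)=O_p(\epsilon)$.

By the claim, with probability tending to one, $(\hat\theta,a)$ is $(\sigma,M_n)$-stable for every $a\in\mathcal C$. By (6) and (A.9), $H_\sigma(\hat\theta,a)$ then has $q$ eigenvalues above $1/2$. So $\hat r_*=q$ on $\mathcal C$. No point outside $\mathcal C$ leads either test to accept, and the two tests agree. Contiguity extends the conclusion to the alternatives. *Q.E.D.*
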